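# A short proof of the variance comparison for direct and indirect effects with different sets of intermediate variables and covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroki (2016, Theorem 4) gave conditions under which enlarging a set of discrete intermediate variables and covariates cannot reduce the asymptotic variances of estimated natural direct and indirect effects. We give a short, self-contained proof of the whole theorem. Both estimators contrast one standardized mean with an ordinary sample mean. Under the stated conditions, enlarging the set can only raise the variance of the standardized mean and lower its covariance with the sample mean. This yields all four inequalities of the theorem, with their terms of second order in the sample sizes. It also yields the same inequalities for risk ratios and marginal odds ratios.

## 1. Introduction

In mediation analysis, the effect of a treatment on a response is split into a natural direct effect (NDE) and a natural indirect effect (NIE) (Pearl [3], Robins and Greenland [4]). Several sets of intermediate variables and covariates may identify the same two effects, and an investigator can then choose among them by precision.

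Kuroki [1, Theorem 4] studied this choice for a randomized dichotomous treatment and a dichotomous response. He showed that adding variables which are conditionally independent of the response never improves precision. Under side conditions, neither does adding variables which are conditionally independent of the treatment. His proof derives the variances of the two effect estimators separately and then expands their differences term by term.

Related comparisons are known for total effects. Rotnitzky and Smucler [5] treated the average treatment effect. For the effect on the treated, White and Lu [6] observed that an additional predictor of the response can move the variance in either direction. Okubo [2, Theorem 1 and Corollary 2] used influence functions to obtain exact identities and sign conditions for the change in that efficiency bound. Up to sign, the NDE below has the same formula as an effect on the treated, so his results give the NDE half of Kuroki's theorem to first order. They do not cover the NIE or the second-order term in Kuroki's variances.

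Our aim is to prove the full theorem by one elementary argument. We study the standardized mean that the two estimators share, and express its variance through within-stratum variances alone. The four comparisons then reduce to a single two-step inequality and the signs of two covariance changes. No difference of effect variances is expanded, and no efficiency theory is used. The individual tools are familiar: conditioning and the Cauchy–Schwarz step appear in [1], and the corresponding convexity arguments appear in [2, 5]. The contribution is the reduction.

Section 2 fixes notation, and Section 3 proves the one fact about equivalence that we need. Section 4 contains the theorem and its proof. Section 5 illustrates the side conditions, and Section 6 closes with a discussion. The moment calculation is in the Appendix.

## 2. Preliminaries

### 2.1. Sampling scheme

Let $X\in\{x_1,x_2\}$ be the treatment, and let $Y\in\{0,1\}$ indicate the response level of interest. We observe two independent random samples, one of size $n=n_{x_1}$ from the group $X=x_1$ and one of size $m=n_{x_2}$ from the group $X=x_2$. Their mean responses are $\bar Y_1$ and $\bar Y_2$, with expectations $\mu_1$ and $\mu_2$.

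For a set $V$ of variables with finitely many strata $v$, put

$$
a_v=\operatorname{pr}(v|x_1),\qquad b_v=\operatorname{pr}(v|x_2),
$$

$$
p_v=\operatorname{pr}(Y=1|x_1,v),\qquad q_v=\operatorname{pr}(Y=1|x_2,v),\qquad \sigma_v^2=p_v(1-p_v).
$$

We assume $a_v>0$ for every stratum that occurs, as the variance formulas of [1] require. We write $p_V$ for the random variable that equals $p_v$ when $V=v$, and likewise for the other quantities. The symbols $E_2$, $\operatorname{var}_2$ and $\operatorname{cov}_2$ refer to one subject drawn from the group $X=x_2$. Strata with $b_v=0$ are ignored in these moments.

### 2.2. Direct and indirect effects

Let $V$ consist of intermediate variables and covariates, and define the *standardized mean* $\theta_V=\sum_v b_vp_v=E_2(p_V)$. The quantities to be estimated are

$$
\mathrm{NDE}_V=\sum_v(p_v-q_v)b_v=\theta_V-\mu_2,\qquad
\mathrm{NIE}_V=\sum_vp_v(a_v-b_v)=\mu_1-\theta_V .
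$$

They are the natural effects under the identification conditions of [1, Section 2.2]. Those conditions play no further role here. Substituting sample proportions, marked by hats, gives

$$
\widehat{\mathrm{NDE}}_V=\hat\theta_V-\bar Y_2,\qquad
\widehat{\mathrm{NIE}}_V=\bar Y_1-\hat\theta_V,\qquad
\hat\theta_V=\sum_v\hat b_v\hat p_v. \tag{1}
$$

## 3. Equivalence between variables

Let $T$ and $U$ be two sets of discrete intermediate variables and covariates. We compare the fine stratification $F=T\cup U$ with a coarse stratification $C$ in two cases:

- **(I)** $Y\perp\!\!\!\perp T\mid\{X\}\cup U$, and $C=U$;
- **(II)** $X\perp\!\!\!\perp U\mid T$, and $C=T$.

Throughout, $c$ is a stratum of $C$ with $b_c>0$, and $f$ ranges over the strata of $F$ inside $c$. The independence assumptions give

$$
p_f=p_c\ \text{ and }\ q_f=q_c\quad\text{in case (I)},\qquad\qquad
\frac{a_f}{a_c}=\frac{b_f}{b_c}\quad\text{in case (II)}. \tag{2}
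$$

**Lemma 1.** *In both cases, $\theta_F=\theta_C$ and*

$$
E_2(\sigma_F^2\mid C)\le\sigma_C^2. \tag{3}
$$

*Proof.* We always have $p_c=\sum_f(a_f/a_c)p_f$. In either case, (2) allows us to replace the weights by $b_f/b_c$, so $p_C=E_2(p_F\mid C)$. Taking expectations gives $\theta_F=\theta_C$, and the concavity of $p(1-p)$ gives (3). $\square$

Thus $F$ and $C$ give the same NDE and NIE. This is the nested case of what Kuroki [1] calls weak equivalence.

## 4. Variable selection for the NDE and NIE

### 4.1. Motivation

By (1), the choice of variables affects both estimators only through $\hat\theta_V$. For any statistic $A$ with finite variance,

$$
\operatorname{var}(A-\bar Y_k)=\operatorname{var}(A)-2\operatorname{cov}(A,\bar Y_k)+\operatorname{var}(\bar Y_k),\qquad k=1,2. \tag{4}
$$

We therefore need to follow only one variance and two covariances as $C$ is refined to $F$.

### 4.2. Asymptotic variances

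Put

$$
r_v=\frac{1+(m-1)b_v}{na_v}.
$$

Kuroki [1, Section 4.2] defines asymptotic variances using an approximation for the stratum counts, which in our notation reads $E(n_{x_2,v}^2/n_{x_1,v})\simeq mb_vr_v$. The quantities compared in his theorem are

$$
\operatorname{a.var}(\widehat{\mathrm{NDE}}_V)=\frac{E_2\{(p_V-q_V)^2\}-(\theta_V-\mu_2)^2+E_2\{q_V(1-q_V)\}+E_2(\sigma_V^2r_V)}{m}, \tag{5}
$$

$$
\operatorname{a.var}(\widehat{\mathrm{NIE}}_V)=\frac{\mu_1(1-\mu_1)-2E_2(\sigma_V^2)}{n}+\frac{\operatorname{var}_2(p_V)+E_2(\sigma_V^2r_V)}{m}. \tag{6}
$$

To apply (4), we realize these as exact variances. Let $(V_i,Y_i)$, $i=1,\dots,n$, be the first sample. Replacing the random denominator of $\hat p_v-p_v$ by its expectation leads to

$$
\tilde p_v=p_v+\frac1{na_v}\sum_{i=1}^n1\{V_i=v\}(Y_i-p_v),\qquad
\tilde\theta_V=\sum_v\hat b_v\tilde p_v .
$$

This is the usual linearization, since $\hat p_v-\tilde p_v=(\hat p_v-p_v)(1-\hat a_v/a_v)=O_p(1/n)$.

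**Lemma 2.** *For all $n,m\ge1$,*

$$
m\operatorname{var}(\tilde\theta_V)=\theta_V(1-\theta_V)+E_2\{\sigma_V^2(r_V-1)\}, \tag{7}
$$

$$
n\operatorname{cov}(\tilde\theta_V,\bar Y_1)=E_2(\sigma_V^2), \tag{8}
$$

$$
m\operatorname{cov}(\tilde\theta_V,\bar Y_2)=E_2(p_Vq_V)-\theta_V\mu_2. \tag{9}
$$

*Moreover, (5) equals $\operatorname{var}(\tilde\theta_V-\bar Y_2)$ and (6) equals $\operatorname{var}(\tilde\theta_V-\bar Y_1)$.*

The Appendix proves this by conditioning on the second sample.

### 4.3. Variable selection

**Theorem 1** (Kuroki [1, Theorem 4]).

(I) *If $Y\perp\!\!\!\perp T\mid\{X\}\cup U$, then*

$$
\operatorname{a.var}(\widehat{\mathrm{NDE}}_U)\le\operatorname{a.var}(\widehat{\mathrm{NDE}}_{T\cup U}),\qquad
\operatorname{a.var}(\widehat{\mathrm{NIE}}_U)\le\operatorname{a.var}(\widehat{\mathrm{NIE}}_{T\cup U}).
$$

(II) *If $X\perp\!\!\!\perp U\mid T$ and*

$$
1+m\operatorname{pr}(t|x_2)\le n\operatorname{pr}(t|x_1)\quad\text{for all }t, \tag{10}
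$$

*then*

$$
\operatorname{a.var}(\widehat{\mathrm{NIE}}_T)\le\operatorname{a.var}(\widehat{\mathrm{NIE}}_{T\cup U}).
$$

*If, in addition,*

$$
\operatorname{cov}(t):=\sum_up_{t,u}\,q_{t,u}\operatorname{pr}(u|t)-p_tq_t\le0\quad\text{for all }t, \tag{11}
$$

*then*

$$
\operatorname{a.var}(\widehat{\mathrm{NDE}}_T)\le\operatorname{a.var}(\widehat{\mathrm{NDE}}_{T\cup U}).
$$

The statement in [1] also assumes that the two sets give equal effects, which is automatic by Lemma 1. Since $\operatorname{cov}(t)$ is the covariance of $p_F$ and $q_F$ given $T=t$, it does not depend on which response level is coded as 1.

*Proof.* By (4) and Lemma 2, it suffices to show that passing from $C$ to $F$ does not decrease (7), does not increase (8), and, for the NDE, does not increase (9). The value of $\theta_V$ is unchanged, by Lemma 1.

For (7), we claim that

$$
E_2\{\sigma_F^2(r_F-1)\mid C\}\ \ge\ (r_C-1)\,E_2(\sigma_F^2\mid C)\ \ge\ (r_C-1)\,\sigma_C^2. \tag{12}
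$$

Note that $nr_v=1/a_v+(m-1)b_v/a_v$ and that $1/a_f\ge1/a_c$.

- In case (I), the Cauchy–Schwarz inequality $\sum_fb_f^2/a_f\ge b_c^2/a_c$ gives $E_2(r_F\mid C)\ge r_C$. Since $\sigma_F^2=\sigma_C^2$, the first step of (12) holds and the second is an equality.
- In case (II), $b_f/a_f=b_c/a_c$, so $r_F\ge r_C$, which gives the first step. The second follows from (3), because (10) implies $r_C\le1$.

Taking expectations in (12) shows that (7) does not decrease.

By (3), the quantity (8) does not increase. Finally, (9) is unchanged in case (I), by (2). In case (II) it changes by $\sum_tb_t\operatorname{cov}(t)$, which is nonpositive under (11). $\square$

The proof shows what each side condition does. Condition (10) controls the variance of the shared statistic, so it appears for both effects. Condition (11) controls the covariance with $\bar Y_2$, so it appears only for the NDE.

One may also read "asymptotic variance" as the leading term alone, which replaces $r_v$ by $mb_v/(na_v)$ in (5)–(7). The same proof applies, with the term $1/a_v$ omitted.

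Because the three moments were compared separately, the result does not depend on the scale of the effects.

**Corollary 1.** *Let $g$ be differentiable and increasing on $(0,1)$, and suppose that $\theta_C,\mu_1,\mu_2\in(0,1)$. Then Theorem 1 holds for the estimators $g(\hat\theta_V)-g(\bar Y_2)$ and $g(\bar Y_1)-g(\hat\theta_V)$. Here their asymptotic variances are the delta-method values*

$$
\operatorname{var}\{g'(\theta_V)\tilde\theta_V-g'(\mu_k)\bar Y_k\},\qquad k=2\text{ and }k=1\text{ respectively}.
$$

*Proof.* Expand as in (4). The coefficient of $\operatorname{var}(\tilde\theta_V)$ is nonnegative and that of $\operatorname{cov}(\tilde\theta_V,\bar Y_k)$ is nonpositive. Both coefficients are the same for $C$ and $F$, so the three comparisons above apply. $\square$

The choices $g=\log$ and $g=\operatorname{logit}$ give the log risk ratio and the marginal log odds ratio. Effects based on odds ratios were left as future work in [1, Section 6.2].

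## 5. Numerical example

This section is not needed for the proof. It shows that neither (10) nor (11) can simply be dropped.

Assume only $X\perp\!\!\!\perp U\mid T$. Let $\Delta_D$ and $\Delta_I$ be $m$ times the changes in (5) and (6) when $T$ is replaced by $F$. Put

$$
d(T)=\sigma_T^2-E_2(\sigma_F^2\mid T)=\operatorname{var}_2(p_F\mid T),\qquad
G=\frac1nE_2\Big\{\sigma_F^2\Big(\frac1{a_F}-\frac1{a_T}\Big)\Big\}.
$$

Lemma 2 gives

$$
\Delta_D=G+E_2\{(1-r_T)d(T)-2\operatorname{cov}(T)\},\qquad
\Delta_I=G+E_2\{(1+2m/n-r_T)d(T)\}.
$$

Up to normalization, the leading part of $\Delta_D$ is the identity of Okubo [2, Theorem 1(b)]. The second term of $\Delta_I$ corresponds to the final lower bound in the appendix of [1].

Consider the design of [1, Section 5], in which $T=\{W\}$ and $U=\{S\}$ are dichotomous and

$$
\operatorname{pr}(w_1|x_1)=0.8,\quad \operatorname{pr}(w_1|x_2)=0.2,\quad \operatorname{pr}(s_1|w_1)=0.7,\quad \operatorname{pr}(s_1|w_2)=0.2.
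$$

The response probabilities depend only on $X$ and $S$. At $(s_1,s_2)$ they are $p=(0.7,0.2)$, with $q=(0.6,0.2)$ in setting (A.1) and $q=(0.2,0.6)$ in setting (A.2). Then $d(w_1)=0.0525$ and $d(w_2)=0.04$. Also, $\operatorname{cov}(w)$ equals $0.8\,d(w)$ in (A.1) and $-0.8\,d(w)$ in (A.2).

**Table 1.** Limits of $\Delta_D$ and $\Delta_I$ as $n\to\infty$ with $m/n$ fixed

| $m/n$ | $\Delta_D$, (A.1) | $\Delta_D$, (A.2) | $\Delta_I$ |
|---|---|---|---|
| $9$ | $-1.201$ | $-1.065$ | $-0.368$ |
| $1$ | $-0.156$ | $-0.020$ | $-0.003$ |
| $1/9$ | $-0.040$ | $0.096$ | $0.037$ |

Condition (10) holds only in the last row, and (11) holds only in setting (A.2). The two positive entries are exactly those covered by Theorem 1(II).

## 6. Discussion

### 6.1. Conclusion

Kuroki's four inequalities follow from the behaviour of one statistic. Under his conditions, a finer stratification cannot reduce the asymptotic variance of the estimated standardized mean, nor increase its covariance with the relevant sample mean. The same comparison holds on every differentiable increasing scale.

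### 6.2. Future work

As in [1], the comparison concerns the asymptotic variances (5) and (6). The estimators (1) are undefined when a stratum occurs in the second sample but not in the first. Comparing their exact mean squared errors would require a rule for such strata, and we have not addressed that problem.

## Appendix

### Equations (7)–(9)

For a subject in the group $X=x_1$, let $\xi_v=1\{V=v\}(Y-p_v)$. Then $E(\xi_v)=0$, $\xi_v\xi_{v'}=0$ for $v\ne v'$, and $E(\xi_v^2)=E(\xi_vY)=a_v\sigma_v^2$. Hence the $\tilde p_v$ are uncorrelated, and

$$
E(\tilde p_v)=p_v,\qquad \operatorname{var}(\tilde p_v)=\frac{\sigma_v^2}{na_v},\qquad \operatorname{cov}(\tilde p_v,\bar Y_1)=\frac{\sigma_v^2}{n}.
$$

The $\hat b_v$ have means $b_v$ and are independent of the first sample, so (8) follows.

Given the second sample, $\tilde\theta_V$ has variance $\sum_v\hat b_v^2\sigma_v^2/(na_v)$. Its conditional mean is $\sum_v\hat b_vp_v$, the average of $p_V$ over that sample. Since $E(\hat b_v^2)=b_v\{1+(m-1)b_v\}/m$, we obtain

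$$
m\operatorname{var}(\tilde\theta_V)=\operatorname{var}_2(p_V)+E_2(\sigma_V^2r_V),\qquad
m\operatorname{cov}(\tilde\theta_V,\bar Y_2)=\operatorname{cov}_2(p_V,Y). \tag{13}
$$

The first identity is (7), because $p_V^2=p_V-\sigma_V^2$. The second is (9), because $E_2(Y\mid V)=q_V$.

### Equations (5) and (6)

By (4) and (13),

$$
m\operatorname{var}(\tilde\theta_V-\bar Y_2)=\operatorname{var}_2(p_V-Y)+E_2(\sigma_V^2r_V).
$$

This gives (5), since $p_V-Y$ has mean $\theta_V-\mu_2$ and $E_2\{(p_V-Y)^2\mid V\}=(p_V-q_V)^2+q_V(1-q_V)$. Substituting (8), (13) and $\operatorname{var}(\bar Y_1)=\mu_1(1-\mu_1)/n$ into (4) with $k=1$ gives (6). This completes the proof of Lemma 2. $\square$
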